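\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\convw}{\rightsquigarrow}
\newcommand{\id}{\mathbf{1}}

\title{A Renormalized Functional Central Limit Theorem for Localized Partial Sums beyond Pregaussian Classes}
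\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-weighted partial sums of a non-stationary time series are studied as a process indexed by all centered functions with a given concave modulus of continuity. For rough moduli, white noise is unbounded on this class and no Gaussian limit exists. The process is shown to converge nevertheless, in the sense of hypographs, once one deterministic sequence is subtracted. This holds for every concave modulus and every vanishing bandwidth. The supremum has a non-Gaussian limit law, which depends on the time series only through its long-run variance. For H\"older exponents up to and including the critical value $1/2$, the centering is determined up to $o(1)$. The proofs rest on a deterministic estimate: the change in a concave transport cost caused by cutting an interval is Lipschitz continuous in the uniform norm of the distribution function. Applications include a test for a constant mean and the concave random matching problem on the line, for which the critical case is settled and the fluctuations are identified for all concave costs.

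\medskip\noindent
\textbf{Keywords:} Piecewise Local Stationarity, Functional Central Limit Theorem, Renormalization, Concave Optimal Transport, Change Detection

\noindent
\textbf{MSC Classification:} 60F17, 62M10, 49Q22, 62G10
\end{abstract}

\section{Introduction} \label{sec:intro}

Many tests for structural change maximize a linear contrast of the data over a family of test functions. A richer family reacts to more kinds of change, but the null distribution of the maximum becomes harder to find. The usual route combines a functional central limit theorem with the continuous mapping theorem. It is available only if the family is pregaussian, that is, if the limiting Gaussian process has bounded and uniformly continuous paths on it.

For a piecewise locally stationary time series, \citet{heinrichs2026} considered the localized partial sum process
\begin{equation*}
G_n(t) = \frac{1}{\sqrt{n}h_n} \sum_{i=1}^{n} (X_{i,n} - \ex[X_{i,n}])\, K\Big(\frac{i/n-t}{h_n}\Big), \qquad t\in[0,1],
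\end{equation*}
and proved that it converges, as a random distribution, to white noise weighted by the long-run standard deviation $\sigma$. With a view to optimizing over test functions, Theorem 3 of that paper states that $H_n(f)=\langle f,G_n\rangle$ converges in $\ell^\infty(\Gc)$ for all totally bounded $\Gc\subset L^2([0,1])$, and H\"older balls are given as the example. This statement needs a restriction. Its proof treats $\ex\|G_n\|_2^2$ as bounded, whereas this quantity has order $1/h_n$. For H\"older exponents $\alpha\le 1/2$ the ball is not pregaussian, and we will see that the supremum of $H_n$ diverges. The underlying question remains: what is the limit theory of the optimized statistic?

Our main contribution is an answer for all classes defined by a concave modulus of continuity. Let $T_n$ be the supremum of $H_n$ over such a class. We prove that $H_n-\ex[T_n]$ converges in the sense of hypographs to a random concave function. Thus $T_n-\ex[T_n]$ converges weakly, jointly with all continuously penalized suprema. There is no entropy condition and no lower bound on the bandwidth. The limit of $T_n-\ex[T_n]$ has a density, is not Gaussian, and does not depend on the kernel. For the H\"older class with exponent $\alpha$, the centering can be taken as
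\begin{equation*}
c\,h_n^{\alpha-1/2}\int_0^1\sigma(t)\diff t \quad (\alpha<\tfrac12), \qquad\qquad \Big(\kappa\log\frac1{h_n}+c\Big)\int_0^1\sigma(t)\diff t \quad (\alpha=\tfrac12),
\end{equation*}
where $\kappa>0$ is universal and $c$ depends only on $\alpha$ and $K$.

The proof starts from the fact that $T_n$ is an optimal transport cost with a concave cost function. As a functional of the path $\int_0^\cdot G_n$, this cost is in general not continuous in the uniform norm, so an invariance principle says nothing about it directly. We show that the \emph{difference} between the cost of an interval and the costs of its subintervals is Lipschitz continuous in that norm. The difference therefore makes sense for a Brownian path, even when each of its terms is infinite. What is left is a sum of costs of short intervals, which has a large mean but a small variance.

A second contribution concerns the minimal cost $C_n$ of matching two independent samples of size $n$ from a common law on $[0,1]$, when a pair at distance $d$ costs $d^\alpha$ with $\alpha<1$. \citet{caracciolo2020} analyzed an explicit suboptimal matching and conjectured that $\ex[C_n]$ is asymptotically a constant multiple of its expected cost. \citet{bobkov2020} proved upper bounds of the predicted orders. \citet{goldman2023} showed that $C_n/\sqrt n$ converges in law for $\alpha>1/2$ and, extending \citet{barthe2013}, that $C_n/n^{1-\alpha}$ converges to a constant for $\alpha<1/2$. They left the case $\alpha=1/2$ open. We prove that $C_n/(\sqrt n\log n)$ converges in that case. For the uniform law and all $\alpha\le1/2$, we expand $\ex[C_n]$ up to $o(\sqrt n)$, and we find the limit law of $(C_n-\ex[C_n])/\sqrt n$ for every concave cost.

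Three lines of earlier work are relevant. First, smoothing is known to extend uniform central limit theorems from Donsker classes to certain pregaussian classes \citep{gine2008,radulovic2009}. At the boundary of this theory, \citet{koehne2025} treat a critical H\"older norm of the partial sum process, whose limit is bounded but not tight. In our setting the Gaussian limit may be unbounded. Second, limit laws for empirical transport costs are known when the dual class is Donsker \citep{hundrieser2024}. Beyond that range, \citet{delbarrio2019} centered the quadratic cost at its mean and used the Efron--Stein inequality, two devices that we adopt. Their limit is Gaussian, and it degenerates when the two laws agree, which is the case studied here. For critical problems in the plane, leading-order asymptotics were recently obtained by \citet{armegioiu2026} and \citet{cheng2026}. Third, it is classical that concave matchings on the line do not cross and split into levels \citep{aggarwal1995,mccann1999,delon2012}. The link between such level decompositions and submodularity goes back to \citet{lovasz1983}. Our continuity estimate is derived from these two facts. It turns the optimal cost into an additive functional on the dyadic tree, and the resulting transition at $\alpha=1/2$ resembles the one for additive functionals of random trees \citep{fill2022}.

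Section \ref{sec:prelim} fixes the framework and Section \ref{sec:main} states the main results. Section \ref{sec:app} applies them to change detection and to random matching. All proofs are given in Section \ref{sec:proofs}.

\section{Mathematical Preliminaries} \label{sec:prelim}

\textbf{Function Classes.} A \emph{modulus} is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. Let $\Lc$ be the set of $f:\R\to\R$ with $|f(s)-f(t)|\le\omega(|s-t|)$ for all $s,t$, and put
\begin{equation*}
\Gc=\Big\{f|_{[0,1]}: f\in\Lc,\ \int_0^1 f(t)\diff t=0\Big\}.
\end{equation*}
This set is convex, symmetric and compact in $C([0,1])$, so the uniform and $L^2$-topologies agree on it. Every equicontinuous family of centered functions lies in such a class. The \emph{H\"older case} is $\omega(t)=t^\alpha$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1])$ and $\convw$ for weak convergence.

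Upper semicontinuous functions $u_n:\Gc\to[-\infty,\infty)$ converge to $u$ \emph{in the sense of hypographs} if $\sup_\Gc(u_n+P)\to\sup_\Gc(u+P)$ for every continuous $P:\Gc\to\R$. This is the notion of convergence adapted to maximization.

\medskip\noindent
\textbf{Transport Functionals.} Functions of bounded variation are taken right-continuous. We write $\tv_I(F)$ and $\osc_I(F)$ for the total variation and the oscillation of $F$ on $I$, and omit $I$ for the unit interval. For $I=[a,b)$, define the seminorm
\begin{equation*}
M_I(F)=\sup_{f\in\Lc}\int_{(a,b)}\big(f(t)-f(b)\big)\diff F(t)\ \le\ \omega(|I|)\tv_I(F),
\end{equation*}
and let $M=M_{[0,1)}$. By Kantorovich--Rubinstein duality, $M_I(F)$ is the cost of moving the positive part of $\mathrm{d}F$ to its negative part, with any imbalance settled at $b$. With $\Pi F(t)=F(t)-F(0)-t(F(1)-F(0))$, we have
\begin{equation}\label{eq:dual}
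\sup_{f\in\Gc}\int_{(0,1]}f\diff F=M(\Pi F).
\end{equation}
If $\Pc$ is a finite partition of $J=[a,b)$ into intervals of the same form, its \emph{defect} is
\begin{equation*}
\Omega_\Pc(F)=M_J(F)-\sum_{I\in\Pc}M_I(F).
\end{equation*}
Let $\Delta_I$ be the defect of halving $I$. Let $\Dc_k$ be the partition of $[0,1)$ into $2^k$ equal intervals, and write $\Omega_k=\Omega_{\Dc_k}$ and $R_k=\sum_{I\in\Dc_k}M_I$. Then
\begin{equation}\label{eq:split}
M=\Omega_k+R_k,\qquad \Omega_k=\sum_{j=0}^{k-1}\sum_{I\in\Dc_j}\Delta_I,\qquad |R_k(F)-R_k(\tilde F)|\le\omega(2^{-k})\tv(F-\tilde F).
\end{equation}

\medskip\noindent
\textbf{Piecewise Local Stationarity.} We use the model of \citet{zhou2013}. Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d.\ and $\Fc_i=(\eta_k)_{k\le i}$. Given break points $0=t_0<\dots<t_{r+1}=1$ and measurable filters $Q_0,\dots,Q_r$, the centered observations are
\begin{equation*}
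\eps_{i,n}=X_{i,n}-\ex[X_{i,n}]=Q_j(i/n,\Fc_i)\qquad\text{for } t_j<i/n\le t_{j+1}.
\end{equation*}
Let $\Fc_k^*$ arise from $\Fc_k$ by resampling $\eta_0$. The physical dependence measure of \citet{wu2005} and the long-run variance on the $j$-th piece are
\begin{equation*}
\delta_p(k)=\max_j\sup_{t\in[t_j,t_{j+1}]}\|Q_j(t,\Fc_k)-Q_j(t,\Fc_k^*)\|_p,\qquad \sigma^2(t)=\sum_{k\in\mathbb Z}\cov\big(Q_j(t,\Fc_0),Q_j(t,\Fc_k)\big).
\end{equation*}
We set $\sigma=0$ outside $[0,1]$. For a two-sided Brownian motion $W$ and a locally square integrable function $\tau$, let $B_\tau(t)=\int_0^t\tau\diff W$. Finally, $S_n(t)=n^{-1/2}\sum_{i=1}^n\eps_{i,n}\id(i/n\le t)$ for $t\in\R$.

\section{Renormalized Functional Central Limit Theorems} \label{sec:main}

All later results depend on the following deterministic estimate.

\begin{theorem}\label{thm:defect}
Let $\omega$ be a modulus and $\Pc$ a partition of $J$. For all $F,\tilde F$ of bounded variation,
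\begin{equation*}
|\Omega_\Pc(F)-\Omega_\Pc(\tilde F)|\le 9\,\osc_J(F-\tilde F)\sum_{I\in\Pc}\omega(|I|).
\end{equation*}
Hence $\Omega_\Pc$ has a unique extension to all c\`adl\`ag functions that satisfies the same bound.
\end{theorem}

We keep the same notation for the extension. It is even and positively homogeneous, and
\begin{equation}\label{eq:toll}
|\Delta_I(F)-\Delta_I(\tilde F)|\le 18\,\omega(|I|)\osc_I(F-\tilde F),\qquad \Delta_I(0)=0.
\end{equation}
The functional $M$ itself admits no such bound. In the H\"older case with $\alpha<1$, a sawtooth of height $1$ and small period $\ell$ has cost of order $\ell^{\alpha-1}$.

\begin{assumption}\label{as:kernel}
The kernel $K$ vanishes outside $[-1,1]$, is Lipschitz continuous on $[-1,1]$, and has integral $1$. The bandwidths $h_n>0$ tend to $0$.
\end{assumption}

\begin{assumption}\label{as:weak}
The $\eps_{i,n}$ are square integrable and $\Theta=\sum_{k\ge0}\delta_2(k)<\infty$. On $[0,1]$, the function $\sigma$ is bounded and bounded away from $0$, and $S_n\convw B_\sigma$ in $D([0,1])$.
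\end{assumption}

Recall that $H_n(f)=\langle f,G_n\rangle$ and $T_n=\sup_{f\in\Gc}H_n(f)$.

\begin{theorem}\label{thm:fclt}
Let $\omega$ be any modulus, and let Assumptions \ref{as:kernel} and \ref{as:weak} hold.
\begin{enumerate}
\item There is a random concave, upper semicontinuous function $\Hc:\Gc\to[-\infty,\infty)$, whose law depends only on $\omega$ and $\sigma$, such that for all continuous $P_1,\dots,P_d:\Gc\to\R$,
\begin{equation*}
\Big(\sup_{\Gc}\,(H_n+P_j)-\ex[T_n]\Big)_{j=1}^d\convw\Big(\sup_{\Gc}\,(\Hc+P_j)\Big)_{j=1}^d.
\end{equation*}
In particular $T_n-\ex[T_n]\convw Z=\sup_\Gc\Hc$. Moreover, in mean square,
\begin{equation*}
Z=\lim_{k\to\infty}\big\{\Omega_k(\Pi B_\sigma)-\ex[\Omega_k(\Pi B_\sigma)]\big\}.
\end{equation*}
\item The variable $Z$ has a Lebesgue density. With $v=\sup_{f\in\Gc}\|\sigma f\|_2^2$,
\begin{equation*}
\var(Z)\le \frac v2\qquad\text{and}\qquad\lim_{x\to\infty}x^{-2}\log\pr(Z>x)=-\frac1{2v}.
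\end{equation*}
In particular, $Z$ is not Gaussian.
\end{enumerate}
\end{theorem}

A linear penalty $P(f)=\langle f,g\rangle$ corresponds to a local alternative $g/\sqrt n$ in the mean. Hence part 1 also describes the optimized statistic in the presence of a weak signal.

The centering $\ex[T_n]$ may depend on the whole law of the time series. In the H\"older case it can be replaced by an expression involving only $\bar\sigma=\int_0^1\sigma(t)\diff t$. For this we impose the conditions used by \citet{heinrichs2026}.

\begin{assumption}\label{as:strong}
On each piece, $t\mapsto Q_j(t,\Fc_0)$ is Lipschitz continuous in mean square and has finite fourth moments. Further, $\delta_4(k)=O(\chi^k)$ for some $\chi\in(0,1)$, and $\inf_{[0,1]}\sigma>0$.
\end{assumption}

Under Assumption \ref{as:strong}, Proposition 5 of \citet{zhou2013} provides, on a richer probability space, independent standard normal variables $V_i$ with
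\begin{equation}\label{eq:zhou}
\max_{j\le n}\Big|\sum_{i\le j}\eps_{i,n}-\sum_{i\le j}\sigma(i/n)V_i\Big|=o_\pr(n^{1/4}\log^2n).
\end{equation}
In particular, Assumption \ref{as:strong} implies Assumption \ref{as:weak}.

For $\omega(t)=t^{1/2}$, define $\kappa=\ex[\Omega_1(W)]/\log2$. For $\alpha\in(0,1/2]$ and $c\in\R$, let
\begin{equation*}
b_c(h)=\begin{cases}c\,h^{\alpha-1/2},&\alpha<1/2,\\ \kappa\log(1/h)+c,&\alpha=1/2.\end{cases}
\end{equation*}

\begin{theorem}\label{thm:hoelder}
Let $\omega(t)=t^\alpha$ with $0<\alpha\le1/2$, let Assumptions \ref{as:kernel} and \ref{as:strong} hold, and suppose that $n^{1/4}h_n^{1-\alpha}/\log^2n\to\infty$. There are constants $c=c(\alpha,K)$ and $z=z(\alpha,\sigma)$ such that
\begin{equation*}
T_n-\bar\sigma\, b_c(h_n)\convw Z+z.
\end{equation*}
Moreover $\kappa>0$, and $c>0$ if $\alpha<1/2$.
\end{theorem}

The bandwidth condition is weaker than the condition $n^{1/4}h_n/\log^2n\to\infty$ of \citet{heinrichs2026}. Thus, under the hypotheses of Theorem 3 of that paper, $T_n\to\infty$ in probability for $\alpha\le1/2$, and $H_n$ is not asymptotically tight on the H\"older ball. Theorems \ref{thm:fclt} and \ref{thm:hoelder} describe what happens instead. We have no closed form for $\kappa$ or $c$, and the test below needs neither.

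\section{Applications to Change Detection and Random Matching} \label{sec:app}

\subsection{Testing for Arbitrary Changes}

Consider $X_{i,n}=\mu(i/n)+\eps_{i,n}$ and the null hypothesis that $\mu$ is constant. Define $\hat G_n$ like $G_n$, with the sample mean in place of $\ex[X_{i,n}]$, and let
\begin{equation*}
\hat T_n=\sup_{f\in\Gc}\langle f,\hat G_n\rangle,\qquad \omega(t)=t^\alpha.
\end{equation*}
Let $\hat\sigma$ be an estimator of $\sigma$, and let $W^*$ be a Brownian motion independent of the data. Put
\begin{equation*}
T_n^*=\sup_{f\in\Gc}\langle f,G_n^*\rangle,\qquad G_n^*(t)=\frac1{h_n}\int_0^1K\Big(\frac{x-t}{h_n}\Big)\hat\sigma(x)\diff W^*(x).
\end{equation*}
For $\gamma\in(0,1)$, we reject if $\hat T_n$ exceeds the conditional $(1-\gamma)$-quantile $\hat q_n$ of $T_n^*$.

\begin{proposition}\label{prop:test}
Let the assumptions of Theorem \ref{thm:hoelder} hold, and suppose that $h_n^{\alpha-1/2}\log(1/h_n)\|\hat\sigma-\sigma\|_2=o_\pr(1)$.
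\begin{enumerate}
\item If $\mu$ is constant, then $\pr(\hat T_n>\hat q_n)\to\gamma$.
\item Let $\alpha<1/2$ and $s\in[\alpha,1]$. Suppose that $\mu=\mu_n$ satisfies $|\mu(x)-\mu(y)|\le|x-y|^s$, and put $\rho_n=\|\mu-\int_0^1\mu\|_1$. If $\rho_n/\max\{h_n^s,n^{-s/(2s+1)}\}\to\infty$, then $\pr(\hat T_n>\hat q_n)\to1$.
\end{enumerate}
\end{proposition}

For example, with $\alpha=1/3$ and $h_n=n^{-1/3}$, the test detects all Lipschitz trends with $\rho_n\gg n^{-1/3}$. By comparison, the trend $\ell\sin(t/\ell)$ with $\ell\ge1/n$ moves the CUSUM statistic by $O(\sqrt n\ell^2)$, so that test misses it when $\ell\ll n^{-1/4}$. We do not claim that the rate in part 2 is minimax.

\subsection{Concave Random Matching}

Let $U_1,U_1',U_2,U_2',\dots$ be independent, with a common atomless law $\nu$ on $[0,1]$ and distribution function $F_\nu$. Let
\begin{equation*}
C_n=\min_{\pi}\sum_{i=1}^n\omega(|U_i-U'_{\pi(i)}|),
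\end{equation*}
where $\pi$ ranges over all permutations. Thus $C_n/n$ is the two-sample transport statistic under the null hypothesis of equal laws.

\begin{theorem}\label{thm:matching}
Let $Y=(\Pi W)\circ F_\nu$.
\begin{enumerate}
\item For every modulus $\omega$, the limit $Z_\nu=\lim_k\{\Omega_k(Y)-\ex[\Omega_k(Y)]\}$ exists in mean square, and $(C_n-\ex[C_n])/\sqrt{2n}\convw Z_\nu$.
\item Let $\omega(t)=t^{1/2}$, and let $p$ be the density of the absolutely continuous part of $\nu$. Then, in mean square,
\begin{equation*}
\frac{C_n}{\sqrt{2n}\,\log n}\to\kappa\int_0^1\sqrt{p(t)}\diff t.
\end{equation*}
\item Let $\nu$ be uniform and $\omega(t)=t^\alpha$ with $0<\alpha\le1/2$. Let $Z$ and $z$ be as in Theorem \ref{thm:hoelder} for $\sigma\equiv1$. There is a constant $c'=c'(\alpha)$, positive if $\alpha<1/2$, such that
\begin{equation*}
\frac{\ex[C_n]}{\sqrt{2n}}=b_{c'}(1/n)+z+o(1)\qquad\text{and}\qquad\frac{C_n}{\sqrt{2n}}-b_{c'}(1/n)\convw Z+z.
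\end{equation*}
\end{enumerate}
\end{theorem}

For the uniform law and $\alpha<1/2$, the cost therefore has a deterministic leading term of order $n^{1-\alpha}$ and non-Gaussian fluctuations of order $\sqrt n$, with no term of intermediate order.

\section{Proofs} \label{sec:proofs}

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$, $h$, $k$ or the interval considered. We write $\Kc_hF(t)=\int K(x)F(t+hx)\diff x$. By a change of variables, $\Kc_{h_n}S_n$ is an antiderivative of $G_n$. Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:Tn}
T_n=M(\Pi\Kc_{h_n}S_n).
\end{equation}

\subsection{Proof of Theorem \ref{thm:defect}}

A \emph{step function} is a finite linear combination of indicators of bounded intervals $[a,b)$. All sets in this proof are finite unions of such intervals. For a step function $F$, let $\Lambda(F)=\sup_{f\in\Lc}\int_\R f\diff F$, and put $m(A)=\Lambda(\id_A)$. Then $\Lambda$ is a seminorm. For $I=[a,b)$ we have $m(I)=\omega(|I|)$ and $M_I(F)=\Lambda((F-F(a))\id_I)$.

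\emph{Step 1: Decomposition into levels.} We claim that
\begin{equation}\label{eq:coarea}
\Lambda(F)=\int_0^\infty\big\{m(\{F>y\})+m(\{F<-y\})\big\}\diff y.
\end{equation}
This is the classical decomposition mentioned in the introduction, and we include its proof. Both sides are positively homogeneous and continuous in the values of $F$, so we may assume that $F$ is integer-valued. The triangle inequality gives ``$\le$''.

For the converse, list the unit jumps of $F$ from left to right, with positions $x_1\le\dots\le x_{2N}$ and signs $s_1,\dots,s_{2N}$. Since $\omega(|x-y|)$ is a metric, Kantorovich--Rubinstein duality and Birkhoff's theorem show that $\Lambda(F)$ is the minimal cost of a matching of the upward jumps with the downward jumps. Among the optimal matchings, choose one that minimizes the sum of $|i-j|^{1/2}$ over its index pairs $(i,j)$.

Suppose that it contains pairs $(i,k)$ and $(j,l)$ with $i<j<k<l$. If $s_i\ne s_j$, replace them by $(i,j)$ and $(k,l)$. This does not increase the cost, because $\omega$ is nondecreasing. If $s_i=s_j$, replace them by $(i,l)$ and $(j,k)$. This does not increase the cost, because $\omega$ is concave. In both cases the new pairs have opposite signs and the auxiliary sum strictly decreases, which is a contradiction.

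Hence the jumps between the two members of a pair are matched among themselves, and their signs add up to $0$. Both members of a pair are therefore jumps between the same two consecutive integers. The matching thus splits into matchings of the boundary points of the level sets, which proves ``$\ge$''.

\emph{Step 2: Monotone set functions.} For $A\subset J$ and $I\in\Pc$, let
\begin{equation*}
d(A)=\sum_{I\in\Pc}m(A\cap I)-m(A),\qquad u_I(A)=m(A\cap I)-m(I\setminus A).
\end{equation*}
We show that both are nondecreasing in $A$. By \eqref{eq:coarea}, for all sets $A,A'$,
\begin{equation*}
m(A\cup A')+m(A\cap A')=\Lambda(\id_A+\id_{A'})\le m(A)+m(A').
\end{equation*}
Let $A\subset B\subset J$ with $B\setminus A\subset I$ for one $I\in\Pc$. Taking $A'=B\cap I$ gives
\begin{equation*}
d(B)-d(A)=m(B\cap I)-m(A\cap I)-m(B)+m(A)\ge0.
\end{equation*}
Enlarging $A$ in one interval at a time shows that $d$ is nondecreasing.

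For $u_I$, it suffices to consider $A\subset B\subset I$. The sets $A$ and $I\setminus B$ are disjoint, and $\id_A-\id_{I\setminus B}=\id_B-\id_{I\setminus A}$. By \eqref{eq:coarea},
\begin{equation*}
m(A)+m(I\setminus B)=\Lambda(\id_A-\id_{I\setminus B})\le m(B)+m(I\setminus A),
\end{equation*}
that is, $u_I(A)\le u_I(B)$. Put $w=\sum_{I\in\Pc}\omega(|I|)$. Evaluating at $\emptyset$ and $J$ now gives
\begin{equation*}
0\le d\le w,\qquad |u_I|\le\omega(|I|).
\end{equation*}

\emph{Step 3: The Lipschitz bound.} Let $F$ and $\tilde F$ be step functions on $J$. After subtracting constants, both vanish at the left endpoint of $J$, and then $|F-\tilde F|\le\epsilon:=\osc_J(F-\tilde F)$. Let $A_y=\{t\in J:F(t)>y\}$, and define $\tilde A_y$ likewise. For $x\in\R$ and $I\in\Pc\cup\{J\}$, formula \eqref{eq:coarea} gives
\begin{equation*}
\Lambda((F-x)\id_I)=\int_x^\infty m(A_y\cap I)\diff y+\int_{-\infty}^xm(I\setminus A_y)\diff y.
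\end{equation*}
Let $a_I$ be the left endpoint of $I$. Using this identity with $x=0$ and $x=F(a_I)$, we obtain
\begin{equation}\label{eq:repr}
\Omega_\Pc(F)=-\int_0^\infty d(A_y)\diff y-\int_{-\infty}^0d(J\setminus A_y)\diff y+\sum_{I\in\Pc}\int_0^{F(a_I)}u_I(A_y)\diff y.
\end{equation}
Both $A_y$ and $\tilde A_y$ lie between $A_{y+\epsilon}$ and $A_{y-\epsilon}$. Hence every monotone set function $\psi$ satisfies
\begin{equation*}
\int_\R|\psi(A_y)-\psi(\tilde A_y)|\diff y\le\int_\R|\psi(A_{y-\epsilon})-\psi(A_{y+\epsilon})|\diff y=2\epsilon\,|\psi(J)-\psi(\emptyset)|.
\end{equation*}
When $F$ is replaced by $\tilde F$, each of the first two terms in \eqref{eq:repr} thus changes by at most $2w\epsilon$. The last term changes by at most $4w\epsilon$ through its integrands and $w\epsilon$ through its limits of integration. This proves the bound for step functions.

For $F$ of bounded variation, take a grid containing the endpoints of $\Pc$, and let $F'$ equal, on each cell, the value of $F$ at the left end of the cell. Then $M_I(F-F')\le\omega(\text{mesh})\tv_I(F)$ for $I\in\Pc\cup\{J\}$, and $\osc_J(F'-\tilde F')\le\osc_J(F-\tilde F)$. Letting the mesh tend to $0$ gives the bound. Finally, every c\`adl\`ag function is a uniform limit of step functions. \qed

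\subsection{Proof of Theorem \ref{thm:fclt}}

We treat the height of the process and its shape separately.

\begin{lemma}\label{lem:height}
Let $F_n$ be random functions of bounded variation with $F_n\convw F$ in $D([0,1])$, where $F$ is continuous. Suppose that $\var(R_k(F_n))\le C\omega(2^{-k})^2$ for all $n$ and $k\ge0$. Then $Z_F=\lim_k\{\Omega_k(F)-\ex[\Omega_k(F)]\}$ exists in mean square, and
\begin{equation*}
\big(F_n,\ M(F_n)-\ex[M(F_n)]\big)\convw(F,Z_F).
\end{equation*}
\end{lemma}

\begin{proof}
By Skorokhod's representation we may assume that $\|F_n-F\|_\infty\to0$ almost surely. Theorem \ref{thm:defect} gives $\Omega_k(F_n)\to\Omega_k(F)$ almost surely. The variables $\Omega_k(F_n)=R_0(F_n)-R_k(F_n)$ have bounded variances and are tight in $n$. They are therefore bounded in $L^2$ and converge in $L^1$.

Write $\xi^\circ=\xi-\ex[\xi]$. For $l\ge k$, Fatou's lemma gives
\begin{equation*}
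\|\Omega_l(F)^\circ-\Omega_k(F)^\circ\|_2\le\liminf_{n\to\infty}\|R_k(F_n)^\circ-R_l(F_n)^\circ\|_2\le C\omega(2^{-k}).
\end{equation*}
So $Z_F$ exists. By \eqref{eq:split},
\begin{equation*}
\limsup_{n\to\infty}\ex|M(F_n)^\circ-Z_F|\le\ex|\Omega_k(F)^\circ-Z_F|+C\omega(2^{-k}),
\end{equation*}
and the right-hand side tends to $0$ as $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:shape}
For each continuous $F$ with $F(0)=F(1)=0$, there is a convex, lower semicontinuous $V_F:\Gc\to[0,\infty]$ with $\min V_F=0$ and the following property. If $F_n=\Pi F_n$ have bounded variation and converge uniformly to $F$, then for all continuous $P:\Gc\to\R$,
\begin{equation}\label{eq:shape}
\sup_{f\in\Gc}\Big\{\int f\diff F_n+P(f)\Big\}-M(F_n)\to\sup_{f\in\Gc}\{P(f)-V_F(f)\}.
\end{equation}
\end{lemma}

\begin{proof}
We pass through convex conjugates, as in \citet{wijsman1966}. For $g\in L^2([0,1])$, let $\phi_g=\Pi\int_0^\cdot g$. By \eqref{eq:split}, the difference $M(F_n+\phi_g)-M(F_n)$ is within $\omega(2^{-k})\tv(\phi_g)$ of $\Omega_k(F_n+\phi_g)-\Omega_k(F_n)$. For each $k$ the latter converges, by Theorem \ref{thm:defect}. Hence the former has a limit $\Gamma_F(g)$, and
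\begin{equation}\label{eq:gamma}
\big|\Gamma_F(g)-\Omega_k(F+\phi_g)+\Omega_k(F)\big|\le\omega(2^{-k})\tv(\phi_g)\qquad\text{for all }k.
\end{equation}
In particular, $\Gamma_F$ does not depend on the approximating sequence. By \eqref{eq:dual}, it is convex, $\Gamma_F(0)=0$, and
\begin{equation}\label{eq:gammalip}
|\Gamma_F(g)-\Gamma_F(g')|\le\sup_{f\in\Gc}\langle f,g-g'\rangle.
\end{equation}
Let $V_F(f)=\sup_g\{\langle f,g\rangle-\Gamma_F(g)\}$. By \eqref{eq:gammalip} and the separation theorem, $V_F=\infty$ outside $\Gc$. The Fenchel--Moreau theorem gives $\Gamma_F(g)=\sup_{f\in\Gc}\{\langle f,g\rangle-V_F(f)\}$. This shows that $\min V_F=0$, and it proves \eqref{eq:shape} for affine penalties $P(f)=a+\langle f,g\rangle$.

Next let $P=\min_{i\le r}P_i$ with affine $P_i$. For $u$ concave and upper semicontinuous on the compact convex set $\Gc$, the minimax theorem gives
\begin{equation*}
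\sup_\Gc\,(u+P)=\min_{\theta}\,\sup_\Gc\Big(u+\sum_{i\le r}\theta_iP_i\Big),
\end{equation*}
where $\theta$ ranges over the probability vectors. We apply this to both sides of \eqref{eq:shape}. The inner suprema converge for each $\theta$ and are equi-Lipschitz in $\theta$, so they converge uniformly. Thus \eqref{eq:shape} holds for $P$, and then also for finite maxima of such $P$. These maxima form a lattice that contains the affine functions, so they are dense in $C(\Gc)$ by the lattice version of the Stone--Weierstrass theorem. Both sides of \eqref{eq:shape} are $1$-Lipschitz in $P$, which completes the proof.
\end{proof}

\emph{Proof of part 1.} Let $F_n=\Pi\Kc_{h_n}S_n$ and $F=\Pi B_\sigma$. Since $S_n\convw B_\sigma$, the limit is continuous and $h_n\to0$, we have $F_n\convw F$. Changing the $\eps_{i,n}$ by amounts $x_i$ changes $F_n$ by a function of total variation at most $2\|K\|_1n^{-1/2}\sum_i|x_i|$. Apply the Efron--Stein inequality to the innovations, with $\delta_2(k)=0$ for $k<0$. By \eqref{eq:split},
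\begin{equation*}
\var(R_k(F_n))\le\frac{2\|K\|_1^2\,\omega(2^{-k})^2}{n}\sum_{j\le n}\Big(\sum_{i=1}^n\delta_2(i-j)\Big)^2\le2\|K\|_1^2\,\Theta^2\,\omega(2^{-k})^2.
\end{equation*}
By Lemma \ref{lem:height} and \eqref{eq:Tn}, $(F_n,T_n-\ex[T_n])\convw(F,Z)$. For $f\in\Gc$ we have $H_n(f)=\int f\diff F_n$. Skorokhod's representation and Lemma \ref{lem:shape} now give the assertion with $\Hc=Z-V_F$.

\emph{Proof of part 2.} Fix a subsequence along which the limit defining $Z$ exists almost surely, and regard $Z=Z(F)$ as a functional of the path. By \eqref{eq:gamma}, the set of paths on which this limit exists is invariant under all shifts by $\phi_g$, and on this set
\begin{equation}\label{eq:shift}
Z(F+\phi_g)=Z(F)+\Gamma_F(g),\qquad Z(-F)=Z(F).
\end{equation}
Shifting $F$ by $\phi_g$ amounts to the Cameron--Martin shift of $W$ by $\int_0^\cdot g/\sigma$.

\emph{Density.} Fix $g\ne0$, and condition on the part of $W$ that is independent of the normal variable $\xi=\int_0^1(g/\sigma)\diff W$. By \eqref{eq:shift}, $Z$ is then a convex Lipschitz function of $\xi$. Hence $t\mapsto\Gamma_F(tg)$ almost surely has a derivative $D_g$ at $0$. By the one-dimensional area formula, $\pr(Z\in N,\,D_g\ne0)=0$ for every Lebesgue null set $N$. It remains to show that, almost surely, $D_g\neq0$ for some $g$ in a fixed countable dense subset of $L^2([0,1])$.

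Fix a path $F\not\equiv0$, say with $F>0$ on a closed interval of length $\ell>0$. Approximate $F$ uniformly by rational-valued step functions $F_n$ that vanish at $0$ and outside $[0,1)$. Let $f_n\in\Gc$ maximize $\int f\diff F_n$. For large $n$, the set $\{F_n>0\}$ contains that interval, and an odd number of its boundary points lie on either side of it. The optimal matching from Step 1 of the proof of Theorem \ref{thm:defect}, for an integer-valued multiple of $F_n$, therefore contains a pair $x,y$ with $|x-y|\ge\ell$. Equality in the duality forces $|f_n(x)-f_n(y)|=\omega(|x-y|)\ge\omega(\ell)$.

A subsequence of $(f_n)$ thus converges uniformly to some $f\ne0$. Since $M(F_n+\phi_g)-M(F_n)\ge\langle f_n,g\rangle$, we obtain $\Gamma_F(g)\ge\langle f,g\rangle$ for all $g$. So $D_g=\langle f,g\rangle$ whenever $D_g$ exists, and this cannot vanish on a dense set.

\emph{Variance and tail.} By \eqref{eq:gammalip}, $|\Gamma_F(g)|\le\sqrt v\,\|g/\sigma\|_2$. Expand the white noise in an orthonormal basis. By \eqref{eq:shift}, the conditional expectation of $Z$ given finitely many coordinates is an even, $\sqrt v$-Lipschitz function of a standard normal vector. Its Hermite expansion has no linear term, so its variance is at most $v/2$. It also obeys the Gaussian concentration inequality. Martingale convergence gives $\var(Z)\le v/2$ and $\pr(Z>x)\le\exp(-x^2/(2v))$ for $x>0$.

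For the lower bound, let $f_0\in\Gc$ attain $v$ and put $g=\sigma^2f_0$, so that $M(\phi_g)\ge v$. By \eqref{eq:gamma}, \eqref{eq:split} and Theorem \ref{thm:defect}, for every path $F$ and every $k$,
\begin{equation*}
\liminf_{t\to\infty}\frac{\Gamma_F(tg)}{t}\ge\Omega_k(\phi_g)-\omega(2^{-k})\tv(\phi_g)\ge v-2\omega(2^{-k})\tv(\phi_g).
\end{equation*}
Let $\pr_t$ be the law of $W$ shifted by $t\int_0^\cdot g/\sigma$, and let $E_t=\{Z>v't\}$ with $0<v'<v$. Then $\pr_t(E_t)\to1$. The relative entropy of $\pr_t$ with respect to $\pr$ is $t^2v/2$, so
\begin{equation*}
\pr_t(E_t)\log\frac1{\pr(E_t)}\le\frac{t^2v}{2}+\log2.
\end{equation*}
Letting $t\to\infty$ and then $v'\uparrow v$ gives the stated limit. A normal variable with this tail would have variance $v$. \qed

\subsection{Proof of Theorem \ref{thm:hoelder}}

Here $\omega(t)=t^\alpha$ with $\alpha\le1/2$. We have $M_{[0,L)}(F)=L^\alpha M(F(L\,\cdot))$, and defects scale in the same way. Put $\lambda(L)=L^{\alpha-1/2}$ if $\alpha<1/2$ and $\lambda(L)=\log L$ if $\alpha=1/2$. For $q\in\{2,3\}$, let $e_q$ be the expected defect of $W$ for the partition of $[0,1)$ into $q$ equal parts. Define $\kappa_q=e_q/(\lambda(1)-\lambda(1/q))$, so that
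\begin{equation}\label{eq:kappa}
\kappa_q\big(\lambda(L)-\lambda(L/q)\big)=e_qL^{\alpha-1/2}\qquad\text{for all }L>0.
\end{equation}
For $\alpha=1/2$ we have $\kappa_2=\kappa$.

\begin{lemma}\label{lem:stationary}
Let $\Xi$ be a c\`adl\`ag process with stationary increments and $\ex[\tv(\Xi)]<\infty$. Suppose that for each $L\ge2$ it can be coupled with $W$ so that $\ex[\osc_{[0,L]}(\Xi-W)]\le C\log L$. Then there is a constant $c_\Xi$ such that
\begin{equation*}
a(L):=\frac{\ex[M_{[0,L)}(\Xi)]}{L}=c_\Xi+\kappa_2\lambda(L)+O(L^{\alpha-1}\log L)\qquad\text{as }L\to\infty.
\end{equation*}
Moreover $\kappa>0$, and $c_\Xi>0$ if $\alpha<1/2$.
\end{lemma}

\begin{proof}
For $L<L'$ we have $|M_{[0,L')}(\Xi)-M_{[0,L)}(\Xi)|\le(L'-L)^\alpha\tv_{[0,L']}(\Xi)$, so $a$ is continuous. Cut $[0,L)$ into $q$ equal parts. Stationarity, Theorem \ref{thm:defect} and Brownian scaling give
\begin{equation*}
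a(L)-a(L/q)=e_qL^{\alpha-1/2}+O(L^{\alpha-1}\log L).
\end{equation*}
By \eqref{eq:kappa}, the function $y_q=a-\kappa_q\lambda$ satisfies $y_q(qL)-y_q(L)=O(L^{\alpha-1}\log L)$. Hence $c_q(L)=\lim_jy_q(q^jL)$ exists locally uniformly. It is continuous and invariant under $L\mapsto qL$, hence bounded, and $y_q(L)=c_q(L)+O(L^{\alpha-1}\log L)$.

It follows that $c_2(L)-c_3(L)=(\kappa_3-\kappa_2)\lambda(L)+o(1)$. If $\alpha<1/2$, then $\lambda(L)\to0$. If $\alpha=1/2$, boundedness forces $\kappa_2=\kappa_3$. In both cases $c_2(L)-c_3(L)\to0$. Thus $c_2(3L)-c_2(L)$ tends to $0$. It is also invariant under $L\mapsto2L$, so it vanishes identically. The numbers $2^i3^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$, so $c_2$ is constant. This proves the expansion.

Let $\alpha<1/2$. As $\Xi$ is not constant, there is a Lipschitz function $\psi$ supported in $[0,1]$ with $\ex|\int\psi\diff\Xi|>0$. The functions $\sum_{j=0}^{L-1}\pm\psi(\cdot-j)$ have uniformly bounded H\"older seminorms and vanish at $L$. Choosing the signs optimally shows that $a(L)$ is bounded away from $0$ along the integers. Hence $c_\Xi>0$.

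Let $\alpha=1/2$, and let $W_k$ be the linear interpolation of $W$ on $\Dc_k$. By scaling, $\ex[M(W_k)]=\ex[M(W_{k-1})]+\ex[\Omega_1(W_k)]$. Theorem \ref{thm:defect} then gives $\ex[M(W_k)]/k\to e_2$. Let $\xi_I$ be the coefficient of $\mathrm{d}W$ at the normalized Haar function of $I$, taken positive on the left half. Let $\psi_I$ be the function $\sin(2\pi x)\id_{[0,1]}(x)$ transported to $I$, and put
\begin{equation*}
f=\sum_{j<k}\sum_{I\in\Dc_j}\operatorname{sign}(\xi_I)\,|I|^{1/2}\psi_I.
\end{equation*}
Then $f(1)=0$ and $|f(s)-f(t)|\le\sum_j2^{-j/2}\min\{2,2\pi2^j|s-t|\}\le C|s-t|^{1/2}$. Since the Haar coefficients are independent, $\ex\int f\diff W_k=(2/\pi)^{3/2}k$. Hence $e_2>0$.
\end{proof}

Let $r(h)=h^{\alpha-1/2}\log(1/h)$, and let $J^h$ denote the $h$-neighborhood of $J$.

\begin{lemma}\label{lem:moment}
If $h\le1/2$ and $h\le|J|\le1$, then $\ex[M_J(\Kc_hB_\tau)]\le C\,r(h)\,|J|^{1/2}\,\|\tau\|_{L^2(J^h)}$, where $C$ does not depend on $\tau$.
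\end{lemma}

\begin{proof}
Halve $J$ repeatedly until the pieces have length in $[h,2h)$. By Doob's inequality,
\begin{equation}\label{eq:osc}
\ex[\osc_I(\Kc_hB_\tau)]\le\|K\|_1\,\ex[\osc_{I^h}(B_\tau)]\le C\|\tau\|_{L^2(I^h)}.
\end{equation}
By \eqref{eq:toll} and the Cauchy--Schwarz inequality, the defects of all pieces of length $\ell\ge h$ contribute at most $C\ell^{\alpha-1/2}|J|^{1/2}\|\tau\|_{L^2(J^h)}$. There are $O(\log(1/h))$ such lengths. The final pieces contribute at most $(2h)^\alpha\ex[\tv_J(\Kc_hB_\tau)]$. The derivative of $\Kc_hB_\tau$ at $t$ is $h^{-1}\int K((x-t)/h)\tau(x)\diff W(x)$, so $\ex[\tv_J(\Kc_hB_\tau)]\le C(|J|/h)^{1/2}\|\tau\|_{L^2(J^h)}$.
\end{proof}

We now prove the theorem. Write $h=h_n$ and $Y_h=\Pi\Kc_hB_\sigma$. Within each piece, the local autocovariance at lag $k$ is Lipschitz in $t$, uniformly in $k$, and is $O(\chi^{|k|})$. Hence $|\sigma^2(s)-\sigma^2(t)|\le C\sum_k\min\{|s-t|,\chi^{|k|}\}$, and $\sigma$ is piecewise H\"older continuous of every order $\beta<1$. Fix $\beta>\max\{1/2,1-2\alpha\}$.

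\emph{Step 1: Reduction to Gaussian noise.} Realize the $V_i$ in \eqref{eq:zhou} as normalized increments of $W$. The discretization error is $O_\pr(\sqrt{\log n/n})$, so $\|S_n-B_\sigma\|_\infty=o_\pr(n^{-1/4}\log^2n)$. Since $K$ has bounded variation, every bounded function $E$ satisfies $\osc(\Pi\Kc_hE)\le C\|E\|_\infty$ and $\tv(\Pi\Kc_hE)\le C\|E\|_\infty/h$. Theorem \ref{thm:defect} and \eqref{eq:split} with $2^{-k}\asymp h$ give $M(\Pi\Kc_hE)\le Ch^{\alpha-1}\|E\|_\infty$. By the bandwidth condition,
\begin{equation}\label{eq:gauss}
M(\Pi\Kc_hS_n-Y_h)=o_\pr(1).
\end{equation}
The variable $R_k(Y_h)$ is the supremum of a centered Gaussian process whose variances are at most $C2^{-2k\alpha}$. Its own variance obeys the same bound, by the Gaussian Poincar\'e inequality. Lemma \ref{lem:height} therefore gives $M(Y_h)-\ex[M(Y_h)]\convw Z$. It remains to prove
\begin{equation}\label{eq:mean}
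\ex[M(Y_h)]=\bar\sigma\,b_c(h)+z+o(1).
\end{equation}
We use \eqref{eq:split} with $k$ chosen so that $\delta=2^{-k}\in(\sqrt h/2,\sqrt h]$. Let $\sigma_I$ be the average of $\sigma$ over $I$.

\emph{Step 2: Coarse scales.} We have $\ex\|Y_h-\Pi B_\sigma\|_\infty\le C\sqrt h\log(1/h)$. By Theorem \ref{thm:defect},
\begin{equation}\label{eq:coarse1}
\ex|\Omega_k(Y_h)-\Omega_k(\Pi B_\sigma)|\le C\delta^{\alpha-1}\sqrt h\log(1/h)\le Ch^{\alpha/2}\log(1/h)\to0.
\end{equation}
Comparing $\Pi B_\sigma$ with $\sigma_IW$ on $I$ by means of \eqref{eq:toll} gives
\begin{equation*}
\big|\ex[\Delta_I(\Pi B_\sigma)]-e_2\,\sigma_I|I|^{\alpha+1/2}\big|\le C|I|^\alpha\big(|I|+\|\sigma-\sigma_I\|_{L^2(I)}\big).
\end{equation*}
Since $\beta>1/2$ and there are finitely many break points, the right-hand sides sum to $O(2^{-j\alpha})$ over $I\in\Dc_j$. These errors are summable in $j$. By \eqref{eq:kappa}, the main terms sum to $\bar\sigma\kappa_2(\lambda(2^{-j})-\lambda(2^{-j-1}))$. Hence, for a constant $z$ that depends only on $\alpha$ and $\sigma$,
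\begin{equation}\label{eq:coarse2}
\ex[\Omega_k(\Pi B_\sigma)]=z-\bar\sigma\kappa_2\lambda(\delta)+o(1).
\end{equation}

\emph{Step 3: Fine scales.} By \eqref{eq:split}, $\ex|R_k(Y_h)-R_k(\Kc_hB_\sigma)|\le C\delta^\alpha$. For $I\in\Dc_k$, the norm $\|\sigma-\sigma_I\|_{L^2(I^h)}$ is $O(\delta^{\beta+1/2})$, except for the boundedly many $I$ such that $I^h$ contains one of $t_0,\dots,t_{r+1}$. For those it is $O(\delta^{1/2})$. By Lemma \ref{lem:moment},
\begin{equation*}
\sum_{I\in\Dc_k}\ex\big|M_I(\Kc_hB_\sigma)-\sigma_IM_I(\Kc_hW)\big|\le C\,r(h)\,\delta^\beta\to0,
\end{equation*}
because $\beta>1-2\alpha$.

The process $\Xi=\Kc_1W$ satisfies the hypotheses of Lemma \ref{lem:stationary}, and we set $c=c_\Xi$. Since $\Kc_hW$ has the law of $\sqrt h\,\Xi(\cdot/h)$, we have $\ex[M_I(\Kc_hW)]=\delta h^{\alpha-1/2}a(\delta/h)$. The lemma gives
\begin{equation}\label{eq:fine}
h^{\alpha-1/2}a(\delta/h)=b_c(h)+\kappa_2\lambda(\delta)+O\big(h^{\alpha/2}\log(1/h)\big).
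\end{equation}
As $\sum_{I\in\Dc_k}\sigma_I\delta=\bar\sigma$, it follows that $\ex[R_k(Y_h)]=\bar\sigma b_c(h)+\bar\sigma\kappa_2\lambda(\delta)+o(1)$. When this is combined with \eqref{eq:coarse1} and \eqref{eq:coarse2}, the terms in $\lambda(\delta)$ cancel, and \eqref{eq:mean} follows. \qed

\subsection{Proofs of the Results from Section \ref{sec:app}}

\subsubsection{Proof of Proposition \ref{prop:test}}

The bandwidth condition implies that $h=h_n\ge n^{-1/2}$ eventually. Let $k_n(t)=(nh)^{-1}\sum_iK((i/n-t)/h)$, so that $\|k_n-1\|_1\le C(h+(nh)^{-1})$. We have
\begin{equation*}
\hat G_n=G_n-S_n(1)k_n+g_n,\qquad g_n=\ex[\hat G_n].
\end{equation*}
The functions in $\Gc$ are centered and bounded by $1$, so the middle term changes $\hat T_n$ by $o_\pr(1)$. By \eqref{eq:gauss},
\begin{equation*}
\hat T_n=M(Y_h+\phi_{g_n})+o_\pr(1).
\end{equation*}
By Lemma \ref{lem:moment} and the bound $M(\Pi F)\le M(F)+|F(1)-F(0)|$, replacing $\hat\sigma$ by $\sigma$ changes $T_n^*$ by at most $Cr(h)\|\hat\sigma-\sigma\|_2=o_\pr(1)$ in conditional mean. After this replacement, $T_n^*$ has the law of $M(Y_h)$.

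The distribution function $\Psi$ of $Z+z$ is continuous by Theorem \ref{thm:fclt}. Hence $\Psi(\hat q_n-\bar\sigma b_c(h))\to1-\gamma$ in probability. If $\mu$ is constant, then $g_n=0$ and $\Psi(\hat T_n-\bar\sigma b_c(h))$ is asymptotically uniform. This proves part 1.

For part 2, note that $\hat q_n=M(Y_h)+O_\pr(1)$. It thus suffices to show that $M(Y_h+\phi)-M(Y_h)\to\infty$ in probability, where $\phi=\phi_{g_n}$. For $\delta=2^{-k}\ge h$, \eqref{eq:split} and \eqref{eq:toll} give
\begin{equation}\label{eq:power}
M(Y_h+\phi)-M(Y_h)\ge M(\phi)-2\delta^\alpha\tv(\phi)-36\sum_{j<k}\sum_{I\in\Dc_j}|I|^\alpha\osc_I(Y_h).
\end{equation}
By \eqref{eq:osc} and $\alpha<1/2$, the double sum is $O_\pr(\delta^{\alpha-1/2})$.

Put $\mu_0=\mu-\int_0^1\mu$, $\rho=\rho_n$ and $\ell=\rho^{1/s}\le1$. Then $\|g_n/\sqrt n-\mu_0\|_1\le C(h^s+(nh)^{-1})=o(\rho)$, so $\tv(\phi)\le3\sqrt n\rho$ eventually. Let $f=\ell^\alpha\max\{-1,\min\{1,\mu_0/\rho\}\}$. Since $\alpha\le s$, we have $|f(x)-f(y)|\le2|x-y|^\alpha$. Further, $f\mu_0\ge\ell^\alpha(|\mu_0|-\rho/4)$ pointwise. Testing against $(f-\int_0^1f)/2\in\Gc$ yields $M(\phi)\ge\sqrt n\rho\ell^\alpha/3$ eventually.

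Choose the largest dyadic $\delta$ with $36\,\delta^\alpha\le\ell^\alpha$. Then $\delta\ge h$ eventually, because $\ell/h\to\infty$. The right-hand side of \eqref{eq:power} is at least $\ell^{\alpha-1/2}\big(\rho\sqrt{n\ell}/6-O_\pr(1)\big)$. This diverges, since $n\ell\rho^2=n\rho^{2+1/s}\to\infty$. \qed

\subsubsection{Proof of Theorem \ref{thm:matching}}

Let $F_n(t)=(2n)^{-1/2}\sum_{i\le n}\{\id(U_i\le t)-\id(U_i'\le t)\}$. By duality, $C_n=\sqrt{2n}\,M(F_n)$. We use two consequences of the approximations of \citet{kmt1975}. The uniform empirical process can be coupled with a Brownian bridge at expected uniform distance $O(\log n/\sqrt n)$. A compensated unit-rate Poisson process can be coupled with a Brownian motion at expected uniform distance $O(\log L)$ on $[0,L]$.

\emph{Part 1.} By Donsker's theorem, $F_n\convw Y$, and $Y$ is continuous. Resampling one point changes $F_n$ by a function of total variation at most $2/\sqrt{2n}$. By \eqref{eq:split} and the Efron--Stein inequality, $\var(R_k(F_n))\le2\omega(2^{-k})^2$. Lemma \ref{lem:height} gives the assertion.

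\emph{Part 2.} As $\var(M(F_n))\le2$, it suffices to study the mean. Choose $k\le l$ with $2^k\asymp n/\log^2n$ and $2^l\asymp n$. Then $R_l(F_n)\le2^{-l/2}\sqrt{2n}=O(1)$. The standard maximal inequality $\ex[\osc_I(F_n)]\le C\nu(I)^{1/2}$, together with \eqref{eq:toll} and the Cauchy--Schwarz inequality, gives
\begin{equation*}
\ex|\Omega_l(F_n)-\Omega_k(F_n)|\le C(l-k)=O(\log\log n).
\end{equation*}
By the coupling and Theorem \ref{thm:defect}, $|\ex[\Omega_k(F_n)]-\ex[\Omega_k(Y)]|\le C2^{k/2}\log n/\sqrt n=O(1)$. Altogether,
\begin{equation*}
\ex[M(F_n)]=\sum_{j<k}\int_0^1\theta_j(t)\diff t+O(\log\log n),
\end{equation*}
where $\theta_j(t)=\ex[\Delta_I(Y)]/|I|$ for $t\in I\in\Dc_j$.

By \eqref{eq:toll}, $|\theta_j(t)|\le C(\nu(I)/|I|)^{1/2}$. So $(\theta_j)$ is bounded in $L^2([0,1])$, and hence uniformly integrable. For almost every $t$, the function $F_\nu$ is differentiable at $t$ with derivative $p(t)$. For such $t$ and $I=[a,b)\ni t$, the functions $\zeta_j(x)=\{F_\nu(a+x|I|)-F_\nu(a)\}/|I|$ converge to $p(t)x$ uniformly on $[0,1]$. Replacing $\Pi W$ by $W$ changes $\theta_j(t)$ by at most $C|I|^{-1/2}\nu(I)\to0$. By scaling and Theorem \ref{thm:defect},
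\begin{equation*}
\theta_j(t)=\ex[\Omega_1(W\circ\zeta_j)]+o(1)\to\sqrt{p(t)}\;\ex[\Omega_1(W)]=\sqrt{p(t)}\,\kappa\log2.
\end{equation*}
Hence $\int_0^1\theta_j\to\kappa\log2\int_0^1\sqrt p$. Since $k\log2/\log n\to1$, part 2 follows.

\emph{Part 3.} Let $\Xi$ be the difference of two independent unit-rate Poisson processes, divided by $\sqrt2$. Lemma \ref{lem:stationary} applies to it, and we set $c'=c_\Xi$. Put $h=1/n$ and $\Xi_h=\sqrt h\,\Xi(\cdot/h)$, and take $\delta=2^{-k}\in(\sqrt h/2,\sqrt h]$.

The coupling gives $\ex\|\Pi\Xi_h-\Pi W\|_\infty\le C\sqrt h\log(1/h)$. Thus \eqref{eq:coarse1} and \eqref{eq:coarse2} hold with $\Pi\Xi_h$ in place of $Y_h$ and with $\sigma\equiv1$. By \eqref{eq:split} and stationarity,
\begin{equation*}
\ex[R_k(\Pi\Xi_h)]=h^{\alpha-1/2}a(\delta/h)+O(\delta^\alpha),
\end{equation*}
and \eqref{eq:fine} holds with $c'$ in place of $c$. Therefore $\ex[M(\Pi\Xi_h)]=b_{c'}(1/n)+z+o(1)$.

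It remains to fix the sample sizes. Let $N,N'$ be independent Poisson variables with mean $n$, independent of the points. Then $\sqrt{2n}\,\Pi\Xi_h$ has the law of
\begin{equation*}
t\mapsto\sum_{i\le N}\{\id(U_i\le t)-t\}-\sum_{i\le N'}\{\id(U_i'\le t)-t\}.
\end{equation*}
Let $w(j)=\ex[\sup_{f\in\Gc}\sum_{i\le j}f(U_i)]$. Since $\Gc$ is compact in $C([0,1])$, the uniform law of large numbers gives $w(j)=o(j)$. By \eqref{eq:dual}, the triangle inequality and $\ex|N-n|\le\sqrt n$,
\begin{equation*}
\big|\ex[C_n]-\sqrt{2n}\,\ex[M(\Pi\Xi_h)]\big|\le2\,\ex[w(|N-n|)]=o(\sqrt n).
\end{equation*}
This proves the expansion of the mean. The limit law follows from part 1, because $Z_\nu=Z$ for the uniform law. \qed

\end{document}
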